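\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Notation}{Notation}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Affine LPV systems: state dimension, order of input-output equations
and number of outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states a minimal discrete-time affine LPV system can have if
it satisfies a polynomial input-output equation of order $n$. The system has
$r$ outputs and $D\ge2$ scheduling coordinates. These range over a set with
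non-empty interior, except that one of them may be fixed to $1$. Realization
theory gives the bound $r(D+\dots+D^n)$. We show that this bound can be
improved exponentially, and we determine by how much up to an additive
constant in $r$. For fixed $D$ and fixed numbers of inputs and outputs, the
largest dimension lies between $D^{n-n/(r+1)}$ and a polynomial in $n$ times
$D^{n-n/(r+c_D)}$. Here $c_D\le38$, and $c_D\to4$ as $D\to\infty$. If instead
$D$ grows and the other parameters are fixed, the largest dimension is
$\lfloor r/n\rfloor D^n+O(D^{n-1})$, provided that there are at least
$\lfloor r/n\rfloor$ inputs. The upper bound fails for linear switched systems.
\end{abstract}

\section{Introduction}
Petreczky, Merc\`ere and T\'oth \cite{PMT12} proved that an input-output map
with a convolution representation is realized by an affine LPV system
(\emph{ALPV} for short) exactly when it satisfies an input-output equation
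with polynomial coefficients. Their proof spans the row space of the
Hankel-matrix by means of words of length at most $n$, the order of the
equation. Counting these words, for $r$ outputs and $D$ scheduling
coordinates, bounds the dimension $N$ of a minimal realization by
\begin{equation}\label{eq:base}
 N\le r(D+D^2+\dots+D^n).
\end{equation}
This raises three questions.
\begin{itemize}
\item Is the growth $D^n$ real, or does it come from the proof?
\item How low can the order of an equation be for a minimal ALPV of a given
dimension?
\item The results of \cite{PMT12} on equations are written for one output.
Does the number of outputs affect only the factor in front, as
\eqref{eq:base} suggests?
\end{itemize}
For $D\ge2$ and scheduling sets with non-empty interior
(Assumption~\ref{as:P}), we obtain the following answers.
\begin{itemize}
\item There are single-input examples with $N\ge D^{n-n/(r+1)}$.
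\item With $m$ inputs, $N$ never exceeds $D^{n+1-n/(r+c_D)}$ times a
polynomial in $n,r,m$, where $4<c_D\le38$. So for fixed $D,r,m$ the worst-case
exponent per unit of order is $1-1/r+O(1/r^2)$. Equivalently, we get a lower
bound on the order of every input-output equation.
\item For fixed $n,r,m$ and growing $D$, the power $D^n$ is attained if and
only if $r\ge n$. If $m\ge\lfloor r/n\rfloor$, its coefficient is exactly
$\lfloor r/n\rfloor$, in place of the $r$ in \eqref{eq:base}.
\end{itemize}
The constants $1$ and $c_D$ do not match, and the exact exponent for a fixed
$r$ remains open. For one output we locate it between $1/2$ and
$1-1/(1+c_D)$. The latter number tends to $4/5$ as $D\to\infty$.

\textbf{Motivation and novelty}
LPV models are often identified in input-output form and then converted to
state-space form for control design \cite{Toth,TAW}. For time-invariant
systems this takes at most $rn$ states. Our bounds describe the worst-case
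price of the conversion when static affine dependence is required. We know of
no earlier improvement of the exponent in \eqref{eq:base}, for any $r$, and of
no earlier result showing that this exponent depends on $r$.

The bounds also separate ALPVs from linear switched systems, although the two
classes have the same realization theory \cite{PMT12}. In the switched case
one output is enough to reach $D^n$ (Remark~\ref{rem:sw}).

\textbf{Relationship with existing work}
The equivalence between equations and realizations goes back to Sontag's work
on state-affine systems \cite{Son79,Son26}. The realization theory of ALPVs
was developed further in \cite{PTM16,PTM23}. In \cite{PTM23} it is shown that
if the scheduling set is convex with non-empty interior and the state matrix
is invertible on it, then observability implies structural observability in
the sense of \cite{Toth}. In that case $N\le rn$. We make no invertibility
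assumption, and the exponential growth comes from singular state matrices.

Two ingredients are borrowed. The Hankel rank of our example is bounded below
by the standard partial coefficient argument, as in \cite{Nisan}.
Lemma~\ref{lem:order} is a version of the degree-splitting argument of
Efremenko, Garg, Oliveira and Wigderson \cite{EGOW} for multilinear matrices
of low rank; see also Moshkovitz and Zhu \cite{MZ}. Counting by degree saves
nothing when $D=2$, so we treat that case separately. The main new step
combines such a splitting with time-invariance (Lemmas~\ref{lem:Z}
and~\ref{lem:main}).

\textbf{Outline}
\S\ref{sec:def} contains the definitions, and \S\ref{sec:res} the results and
the example. The upper bounds are derived in \S\ref{sec:up}. The technical
lemmas are proved in the appendix.

\textbf{Notation}
Words are taken over $\{1,\dots,D\}$, and $e_1,\dots,e_D$ is the standard
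basis of $\R^D$. Let $z_i=(z_{i,1},\dots,z_{i,D})$, $i\ge1$, be vectors of
indeterminates. We write $K=\R(z_1,z_2,\dots)$, $K_a=\R(z_1,\dots,z_a)$ and
$K_0=\R$. The $K$-span of the rows of a matrix $G$ is denoted by $\row G$. A
matrix is \emph{multilinear} in $z_1,\dots,z_\ell$ over a field $\mathbb F$ if
it has the form
\[
 F=\sum_{w=q_1\cdots q_\ell}z_{1,q_1}\cdots z_{\ell,q_\ell}F_w
\]
with $F_w$ over $\mathbb F$. The rows of the $F_w$ are its \emph{coefficient
rows}. Ranks of polynomial matrices are taken over the field of fractions.
Each $F_w$ is a value of $F$, so $\rank F_w\le\rank F$.

\section{ALPVs and input-output equations}\label{sec:def}
\begin{Definition}[ALPV]
An ALPV $\Sigma$ of dimension $N$ is a system
\begin{equation}\label{eq:sys}
\begin{split}
 x(t+1)&=A(p(t))x(t)+B(p(t))u(t),\\
 y(t)&=C(p(t))x(t),\qquad x(0)=0,
\end{split}
\end{equation}
with $x(t)\in\R^N$, $u(t)\in\R^m$, $y(t)\in\R^r$ and
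$p(t)\in\PP\subseteq\R^D$. Here $A(p)=\sum_{q=1}^Dp_qA_q$, and similarly for
$B$ and $C$. It is \emph{minimal} if no ALPV of smaller dimension has the same
input-output map.
\end{Definition}

\begin{Assumption}\label{as:P}
Except in Remark~\ref{rem:sw}, $D\ge2$, and either $\PP$ has non-empty
interior in $\R^D$, or $\PP=\{1\}\times\hat\PP$ where $\hat\PP$ has non-empty
interior in $\R^{D-1}$.
\end{Assumption}

We use two facts from \cite[Theorems 2--4]{PMT12}. They hold whenever $\PP$
spans $\R^D$.

First, $\Sigma$ is minimal if and only if it is \emph{reachable} and
\emph{observable}. Reachability says that the reachable states span $\R^N$,
or equivalently that the columns of all products $A_{q_j}\cdots A_{q_1}B_{q_0}$,
$j\ge0$, do. Observability says that the rows of all products
$C_{q_0}A_{q_1}\cdots A_{q_j}$, $j\ge0$, span $\R^{1\times N}$.

Second, suppose that a map $f$ has a \emph{convolution representation}
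\[
 y(t)=\sum_{s<t}\ \sum_{v=q_s\cdots q_t}S^f(v)\,
 p_{q_s}(s)\cdots p_{q_t}(t)\,u(s).
\]
Its \emph{Hankel-matrix} has the block $S^f(vv')$ in column $v$ and row $v'$,
for all non-empty words $v,v'$. The map is realized by an ALPV if and only if
this matrix has finite rank. The rank is then the minimal dimension.

\begin{Definition}[Input-output equation]
An input-output map satisfies an \emph{equation of order $n\ge1$} if for all
inputs, all scheduling signals and all $t>n$,
\begin{equation}\label{eq:io}
 \sum_{j=0}^nQ_j\,y(t-j)+\sum_{j=1}^nL_j\,u(t-j)=0.
\end{equation}
Here $Q_j$ and $L_j$ are $r\times r$ and $r\times m$ matrices of polynomials
in $p(t-n),\dots,p(t)$, and $\det Q_0$ does not vanish identically on
$\PP^{n+1}$.
\end{Definition}
For $r=1$ these are the affine polynomial equations of \cite{PMT12}. For
$r>1$ each row of \eqref{eq:io} may involve all outputs, as is usual for
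multivariable input-output models. The degrees of the coefficients are
unrestricted.

\begin{Definition}[Worst-case dimension]
Let $\nu=\nu(D,n,r,m)$ be the largest dimension of a minimal ALPV whose
input-output map satisfies an equation of order $n$.
\end{Definition}

\begin{Notation}
Put $\Phi_0=I$, $\Phi_j=A(z_j)\cdots A(z_1)$ and $O_j=C(z_j)\Phi_{j-1}$. Let
$\OO_j=\row O_1+\dots+\row O_j\subseteq K^{1\times N}$.
\end{Notation}

\begin{Lemma}\label{lem:lag}
The input-output map of a minimal ALPV satisfies an equation of order $n$ if
and only if $\OO_{n+1}=\OO_n$.
\end{Lemma}
In particular, $\nu$ is the same for all $\PP$ allowed by
Assumption~\ref{as:P}.

\section{Bounds on the dimension}\label{sec:res}
We begin with the example, which limits any improvement of \eqref{eq:base}.

\begin{Theorem}[Example]\label{th:low}
For all $D\ge2$ and $n,r,m\ge1$,
\[
 \nu\ge D^{\,n-\lfloor n/(r+1)\rfloor}.
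\]
If $m\ge\lfloor r/n\rfloor$, then also $\nu\ge\lfloor r/n\rfloor D^n$.
\end{Theorem}
\begin{proof}
We use a single input. Let $\mu=n-\lfloor n/(r+1)\rfloor$, $b=n+1-\mu$ and
$\mu_i=\min(ib,\mu)$. Since $(r+1)b\ge n+1$, we have $\mu_r=\mu$. Put
$g(t)=p(t-\mu)^Tp(t)$. For $i=1,\dots,r$ define
\begin{multline}\label{eq:ex}
 y_i(t)=u(t-\mu-\mu_i+1)\\
 \times\prod_{j=0}^{\mu_i-1}g(t-j)\prod_{j=\mu_i}^{\mu-1}p_1(t-j)
\end{multline}
for $t\ge\mu+\mu_i-1$, and $y_i(t)=0$ for smaller $t$. Each of
$p(t-\mu-\mu_i+1),\dots,p(t)$ occurs in exactly one factor, and it occurs
linearly. So this map $f$ has a convolution representation with finitely many
non-zero coefficients, and it is realized by an ALPV.

For $i=1$, \eqref{eq:ex} looks back $\mu+\mu_1-1\le n$ steps. For $i\ge2$ and
$\delta=\mu_i-\mu_{i-1}\le b$, it gives
\[
 y_i(t)\prod_{j=\mu}^{\mu+\delta-1}p_1(t-j)
 =y_{i-1}(t-\delta)\prod_{j=0}^{\delta-1}g(t-j),
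\]
which looks back at most $\mu+b-1=n$ steps. These $r$ relations form an
equation of order $n$. Its matrix $Q_0$ is lower triangular, with monomials in
the first scheduling coordinate on the diagonal.

For words $v,v'$ of length $\mu$, the last entry of $S^f(vv')$ is $1$ if
$v=v'$ and $0$ otherwise. So the Hankel-matrix contains an identity matrix of
size $D^\mu$.

For the second claim, take $\lfloor r/n\rfloor$ copies of the example with $n$
outputs, each with its own input, and set the remaining outputs to zero. Each
copy has $\mu=n$, and the Hankel ranks add.
\end{proof}

The example has a finite impulse response. When $p_1\equiv1$, its equation is
a recursion with polynomial coefficients and $\det Q_0=1$. The main result says
that no ALPV does much better. Define
\[
 c_2=10,\qquad
 c_D=\frac{4\ln D}{\ln\big(D^2/(4D-4)\big)}\quad(D\ge3).
\]
Then $4<c_D\le38$, and $c_D\to4$ as $D\to\infty$.

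\begin{Theorem}[Main result]\label{th:up}
Under Assumption~\ref{as:P}, for all $n,r,m\ge1$,
\[
 \nu\le(n+1)(3r^3n^3+m)\,D^{\,n+1-n/(r+c_D)}.
\]
\end{Theorem}

Taking logarithms in the two theorems gives the following.

\begin{Corollary}[Order of equations]
Fix $D,r,m$, and let Assumption~\ref{as:P} hold. As $n\to\infty$,
\[
 1-\frac1{r+1}\le\frac{\log_D\nu}{n}\le1-\frac1{r+c_D}+o(1).
\]
Every equation satisfied by a minimal ALPV of dimension $N$ has order at least
\[
 \Big(1+\frac1{r+c_D-1}\Big)\log_DN-O(\log\log N).
\]
For infinitely many $N$, some minimal ALPV of dimension $N$ satisfies an
equation of order at most $(1+1/r)\log_DN$.
\end{Corollary}

With many scheduling coordinates, the bounds become exact in a range of cases.

\begin{Theorem}[Many scheduling coordinates]\label{th:bigD}
Fix $n,r,m$, let Assumption~\ref{as:P} hold, and let $D\to\infty$.
\begin{enumerate}
\item $\nu=O\big(D^{\,n-\lfloor(n+3)/(r+4)\rfloor}\big)$. Hence
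$\nu=\Theta(D^{n-d})$ whenever an integer $d\ge0$ satisfies
$d(r+4)-3\le n<(d+1)(r+1)$.
\item $\nu\le\lfloor r/n\rfloor D^n+O(D^{n-1})$, with equality if
$m\ge\lfloor r/n\rfloor$.
\end{enumerate}
In particular, $\nu=\Theta(D^n)$ if and only if $r\ge n$.
\end{Theorem}

\begin{Remark}[Switched systems]\label{rem:sw}
Assumption~\ref{as:P} cannot be dropped. Take $\PP=\{e_1,\dots,e_D\}$ and
$r=m=1$. Let $y(t)=0$ for $t<n$, and for $t\ge n$ let
\[
 y(t)=p(t-n)^Tp(t)\,\big(y(t-1)+u(t-n)\big).
\]
This is an equation of order $n$ with $Q_0=1$. Here $S^f$ is the indicator
function of the words which are longer than $n$ and have period $n$. They form
a regular language, so the Hankel rank is finite. It is at least $D^n$,
because for $v,v'$ of length $n$ the word $vv'$ has period $n$ exactly when
$v=v'$.
\end{Remark}

\section{Derivation of the upper bounds}\label{sec:up}
In this section $\Sigma$ is minimal, it has dimension $N$, and
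$\OO_{n+1}=\OO_n$. We write $\OO=\OO_n$ and $k=rn$, so $\dim_K\OO\le k$.

The idea is as follows. We measure a subspace of $K^{1\times N}$ by how much
it moves when the later scheduling vectors vary. We find a subspace of $\OO$
which accounts for almost all of $N$, but which becomes small after
sufficiently many time shifts. Its shifts generate a decreasing chain, and the
passage from large to small needs many strict inclusions. There is room for
only $rd$ of them between $\OO$ and $\OO_{n-d}$.

\begin{Definition}[Shift and width]
Let $\sigma:K\to K$ be the embedding given by $z_i\mapsto z_{i+1}$. For a
subspace $V\subseteq K^{1\times N}$, let $TV$ be the $K$-span of the vectors
$\sigma(v)A(z_1)$, $v\in V$. Let $[V]_a$ be the smallest $K_a$-subspace of
$K_a^{1\times N}$ whose $K$-span contains $V$. The \emph{$a$th width} of $V$ is
\[
 w_a(V)=D^a\dim_{K_a}[V]_a.
\]
\end{Definition}
If $V=\row G$, then $T^jV=\row(\sigma^j(G)\Phi_j)$. After clearing
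denominators, $G$ is a polynomial in $z_{a+1},z_{a+2},\dots$ over $K_a$.
Distinct monomials are linearly independent over $K_a$, so $[V]_a$ is spanned
by the coefficient rows of this polynomial. It is also spanned by the rows of
its values at the real points outside any given proper algebraic set. The
width is monotone, and $w_a(V+V')\le w_a(V)+w_a(V')$.

\begin{Lemma}\label{lem:basic}
\begin{enumerate}
\item If $G$ is multilinear in $z_{a+1},\dots,z_j$ over $K_a$, then
$w_a(\row G)\le D^j\rank G$. Consequently
$w_a(\OO_j)\le r\sum_{i=1}^jD^{\max(a,i)}$.
\item $T\OO\subseteq\OO$, $\row\Phi_n\subseteq\OO$ and $w_0(\OO)=N$.
\item For every subspace $V$ and every $a\ge0$,
\begin{equation}\label{eq:step}
 w_a(V)\le w_{a+1}(TV)+mD^{a+1}.
\end{equation}
\end{enumerate}
\end{Lemma}
Parts 1 and 2 together give \eqref{eq:base}.

The next two lemmas concern a matrix $F$ with $N'$ rows which is multilinear
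in $z_1,\dots,z_\ell$, $\ell\ge1$, over a field $\mathbb F\supseteq\R$. Call a
point $\bar z=(\bar z_1,\dots,\bar z_\ell)$ over $\mathbb F$ \emph{regular} if
all $\bar z_i\ne0$ and $\rank F(\bar z)=\rank F$. Let $\|w\|$ be the number of
letters of a word $w$ which differ from $1$.

\begin{Lemma}\label{lem:order}
Let $\bar z$ be regular. Expand $F$ using, in the $i$th argument, a basis whose
first vector is $\bar z_i$. Let $0\le j<\ell$, and let $P$ be a matrix over
$\mathbb F$ with $PF_w=0$ whenever $\|w\|\le j$. Then the coefficient rows of
$PF$ lie in the span of the rows of the $F_w$ with $\|w\|\le\ell-j-1$.
\end{Lemma}

Define $\kappa_\ell=2^{4\ell/5}$ if $D=2$, and
$\kappa_\ell=2^\ell(D-1)^{\lfloor\ell/2\rfloor}$ if $D\ge3$. The constant $c_D$
was chosen so that
\begin{equation}\label{eq:kappa}
 1\le\kappa_\ell\le D^{\,\ell-2\ell/c_D}.
\end{equation}

\begin{Lemma}[Compression]\label{lem:comp}
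If $\rank F\le k$, there is a matrix $P$ over $\mathbb F$ of rank at least
$N'-k^2\kappa_\ell$ such that the coefficient rows of $PF$ span a space of
dimension at most $k^2\kappa_\ell$.
\end{Lemma}

Applying this to $\Phi_n$ produces the subspace announced above.

\begin{Lemma}\label{lem:Z}
Let $1\le\ell<n$ and $h=n-\ell$. There is a subspace
$\mathcal I\subseteq K^{1\times N}$ such that $Z=T^\ell\mathcal I$ is contained
in $\OO$, and
\begin{align}
 N&\le w_0(\mathcal I)+2k^2\kappa_\ell D^h,\label{eq:large}\\
 w_a(T^hZ)&\le k^3\kappa_\ell D^h\qquad(0\le a\le h).\label{eq:small}
\end{align}
\end{Lemma}

\begin{Lemma}[Main inequality]\label{lem:main}
Let $d,\ell\ge1$ be integers with $rd+2\ell\le n+1$. Then $N\le(n+1)\eta$,
where
\[
 \eta=kD^{n-d}+(2k^3\kappa_\ell+m)D^{n-\ell}.
\]
\end{Lemma}
\begin{proof}
Put $h=n-\ell$. The hypothesis gives $\ell\le h$ and $d<n$. Take $\mathcal I$
and $Z$ from Lemma~\ref{lem:Z}, and define
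\[
 Y_h=\OO_{n-d}+T^hZ,\qquad Y_i=Y_h+\sum_{j=i}^{h-1}T^jZ
\]
for $0\le i<h$. Since $Z\subseteq\OO$ and $T\OO\subseteq\OO$,
\begin{equation}\label{eq:chain}
 \OO\supseteq Y_0\supseteq Y_1\supseteq\dots\supseteq Y_h\supseteq\OO_{n-d}.
\end{equation}
At most $rd$ of these inclusions are strict, because $\OO$ is spanned by
$\OO_{n-d}$ and the $rd$ rows of $O_{n-d+1},\dots,O_n$.

By Lemma~\ref{lem:basic} and \eqref{eq:small},
\begin{equation}\label{eq:end}
 w_a(Y_h)+mD^h\le\eta\qquad(0\le a\le h).
\end{equation}
Apply \eqref{eq:step} to $\sum_{j=i}^{h-1}T^jZ$, whose shift lies in $Y_{i+1}$.
Together with \eqref{eq:end}, this gives
\begin{equation}\label{eq:move}
 w_a(Y_i)\le w_{a+1}(Y_{i+1})+\eta\qquad(0\le a,i<h).
\end{equation}

We now move down the chain, maintaining an index $a$ for which
\begin{equation}\label{eq:inv}
 N\le w_a(Y_i)+(a+1)\eta.
\end{equation}
If $Y_0=\OO$, then \eqref{eq:inv} holds for $i=0$ and $a=0$. The number of
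strict inclusions between $Y_0$ and $Y_h$ is at most $rd\le h$. If
$Y_0\ne\OO$, then \eqref{eq:large} and $\ell$ applications of \eqref{eq:step}
give $N\le w_\ell(Z)+(\ell+1)\eta$. So \eqref{eq:inv} holds for $i=0$ and
$a=\ell$, and at most $rd-1\le h-\ell$ strict inclusions remain. In both cases
the initial $a$ plus the number of remaining strict inclusions is at most $h$.

If $Y_{i+1}=Y_i$, pass from $i$ to $i+1$ and keep $a$. Otherwise $a<h$, and
\eqref{eq:move} lets us increase both $i$ and $a$ by one. We arrive at $i=h$
with $a\le h$. Then \eqref{eq:end} and \eqref{eq:inv} give
$N\le(h+2)\eta\le(n+1)\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Let $\theta=n/(r+c_D)$. If $\theta<1$, use \eqref{eq:base}. Otherwise apply
Lemma~\ref{lem:main} with $d=\lfloor\theta\rfloor$ and
$\ell=\lfloor c_D\theta/2\rfloor$, which satisfy $rd+2\ell\le n$. By
\eqref{eq:kappa}, both $D^{n-d}$ and $\kappa_\ell D^{n-\ell}$ are at most
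$D^{n+1-\theta}$. Hence $\eta\le(3k^3+m)D^{n+1-\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bigD}]
The lower bounds come from Theorem~\ref{th:low}. Assume $D\ge3$. The implied
constants below depend only on $n,r,m$.

\emph{Part 1.} Let $d=\lfloor(n+3)/(r+4)\rfloor$. If $d=0$, use
\eqref{eq:base}. Otherwise apply Lemma~\ref{lem:main} with $\ell=2d-1$. Then
$rd+2\ell\le n+1$ and $\kappa_\ell D^{n-\ell}\le2^\ell D^{n-d}$.

\emph{Part 2.} For $n=1$ use \eqref{eq:base}. For $n\ge2$, take $Z$ from
Lemma~\ref{lem:Z} with $\ell=1$, so that $\kappa_\ell=2$ and $h=n-1$.
Iterating \eqref{eq:step}, and using \eqref{eq:large} and \eqref{eq:small}
respectively, we get
\begin{gather}
 N\le w_a(T^{a-1}Z)+O(D^{n-1})\quad(1\le a<n),\label{eq:A}\\
 w_a(T^jZ)=O(D^{n-1})\quad(0\le a\le j<n).\nonumber
\end{gather}
For $0\le a<n$ put $V_a=\OO_{n-1}+\sum_{j=a}^{n-1}T^jZ$. Then
$w_a(V_a)=O(D^{n-1})$. Let
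\[
 \Gamma_a=\{c\in K^{1\times r}\mid cO_n\in V_a\},
\]
and let $\mathcal C_a$ be the $K$-span of $[\Gamma_a]_a$, where $[\cdot]_a$ is
defined in the same way for rows of length $r$. Put
$\mathcal C_{-1}=K^{1\times r}$. We have $\Gamma_{a+1}\subseteq\Gamma_a$, and
$\mathcal C_a$ has a basis over $K_a\subseteq K_{a+1}$. Therefore
\[
 \mathcal C_{-1}\supseteq\mathcal C_0\supseteq\dots\supseteq\mathcal C_{n-1}.
\]
Since $V_a\subseteq\OO=\OO_{n-1}+\row O_n$, we also have
$V_a\subseteq\OO_{n-1}+\mathcal C_aO_n$. Combining this with \eqref{eq:A}, or
with $N=w_0(\OO)$ when $a=0$, gives
\begin{equation}\label{eq:B}
 N\le w_a(\mathcal C_{a-1}O_n)+O(D^{n-1})\quad(0\le a<n).
\end{equation}

We claim that
\begin{equation}\label{eq:C}
 w_a(\mathcal C_aO_n)=O(D^{n-1})\quad(0\le a<n).
\end{equation}
Let $E$ be a matrix over $K_a$ with left kernel $[V_a]_a$. Then $F=O_nE$ is
multilinear in $z_{a+1},\dots,z_n$ over $K_a$, it has rank at most $r$, and
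$\Gamma_aF=0$. Choose a matrix $G$, polynomial in these variables over $K_a$,
whose rows span the left kernel of $F$. The space $[\Gamma_a]_a$ lies in the
span of the rows of the values $G(\bar z)$ at regular points $\bar z$. At most
$r$ points are needed, since the rows have length $r$.

For each of these points $G(\bar z)F(\bar z)=0$, so Lemma~\ref{lem:order}
applies with $j=0$. At most $nD^{n-a-1}$ words of length $n-a$ contain the
letter $1$. So the coefficient rows of $G(\bar z)F$ span a space of dimension
at most $rnD^{n-a-1}$. It follows that
$w_a(\mathcal C_aO_n)\le w_a(V_a)+r^2nD^{n-1}$, which proves \eqref{eq:C}.

One of the $n$ quotients $\mathcal C_{a-1}/\mathcal C_a$, $0\le a<n$, has
dimension at most $\lfloor r/n\rfloor$. For this $a$, the space
$\mathcal C_{a-1}$ is spanned by $\mathcal C_a$ and at most
$\lfloor r/n\rfloor$ rows $c\in K_a^{1\times r}$. Each of them has
$w_a(\row(cO_n))\le D^n$ by Lemma~\ref{lem:basic}. Now \eqref{eq:B} and
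\eqref{eq:C} give $N\le\lfloor r/n\rfloor D^n+O(D^{n-1})$.
\end{proof}

\section{Conclusion}
For scheduling sets with non-empty interior and fixed numbers of inputs and
outputs, an equation of order $n$ requires exponentially fewer states than the
bound \eqref{eq:base} allows. The possible saving in the exponent lies between
$n/(r+c_D)$ and $n/(r+1)$, up to lower order terms. Whether the example of
Theorem~\ref{th:low} always has the optimal exponent is left open. For one
output this would mean the growth rate $D^{n/2}$.

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Suppose that \eqref{eq:io} holds. Let $x$ be a state reached at a time
$\tau\ge1$. Continue with zero input and scheduling values
$z_1,\dots,z_{n+1}\in\PP$. Then $y(\tau+j-1)=O_jx$, and \eqref{eq:io} at
$t=\tau+n$ reads $\sum_{j=0}^nQ_jO_{n+1-j}x=0$. By reachability,
$\sum_{j=0}^nQ_jO_{n+1-j}=0$ on $\PP^{n+1}$.

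Thus, wherever $\det Q_0\ne0$ on $\PP^{n+1}$, appending $O_{n+1}$ to the
stacked matrices $O_1,\dots,O_n$ does not raise the rank. Each $O_j$ is
homogeneous in each $z_i$, so this property survives rescaling the $z_i$ by
non-zero numbers. By Assumption~\ref{as:P} it therefore holds on a non-empty
open subset of $(\R^D)^{n+1}$. Hence $\OO_{n+1}=\OO_n$.

Conversely, let $\OO_{n+1}=\OO_n$. Let $\Delta$ be a non-zero minor of maximal
size of the stacked matrices $O_1,\dots,O_n$, with $\Delta=1$ if they vanish.
Cramer's rule gives $\Delta O_{n+1}=\sum_{j=1}^nR_jO_j$ with polynomial $R_j$.
The minor is homogeneous in each $z_i$, so it does not vanish identically on
$\PP^{n+1}$. Substitute $z_i=p(t-n+i-1)$. Then $y(t-n+j-1)-O_jx(t-n)$ is linear
in $u(t-n),\dots,u(t-1)$, with coefficients polynomial in
$p(t-n),\dots,p(t)$. Eliminating $x(t-n)$ gives \eqref{eq:io} with
$Q_0=\Delta I$.
\end{proof}

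\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\emph{Part 1.} The matrix $G$ has $D^{j-a}$ coefficient matrices, each of rank
at most $\rank G$. Apply this to $O_i$ for $i>a$. For $i\le a$ the matrix $O_i$
already has entries in $K_a$.

\emph{Part 2.} Since $\sigma(O_j)A(z_1)=O_{j+1}$, we have
$T\OO\subseteq\OO_{n+1}=\OO$. By induction, $\row O_j\subseteq\OO$ for all $j$.
The coefficient rows of the $O_j$ span $\R^{1\times N}$ by observability, so
$w_0(\OO)=N$. The space $\OO$ has a basis over $K_n$. Hence it contains the
coefficient rows of $O_{n+j}=\sigma^n(O_j)\Phi_n$ with respect to
$z_{n+1},\dots,z_{n+j}$. By observability again, these span $\row\Phi_n$.

\emph{Part 3.} Write $V=\row G$ with $G=\sum_\alpha\alpha G_\alpha$. Here
$\alpha$ runs over monomials in $z_{a+1},z_{a+2},\dots$, and the $G_\alpha$ are
matrices over $K_a$. Let $W$ be the stack of the $G_\alpha$, so that
$\rank W=\dim[V]_a$. In
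\[
 \sigma(G)A(z_1)=\sum_\alpha\sigma(\alpha)\,\sigma(G_\alpha)A(z_1)
\]
the $\sigma(\alpha)$ are distinct monomials in $z_{a+2},z_{a+3},\dots$.
Therefore $\dim[TV]_{a+1}=\rank(\sigma(W)A(z_1))$. Since $\sigma(W)$ does not
involve $z_1$, this is at least $\rank(\sigma(W)A_q)$ for every $q$. By
reachability, $[A_1,\dots,A_D,B_1,\dots,B_D]$ has rank $N$. Multiplying it on
the left by $\sigma(W)$ gives
\[
 \dim[V]_a=\rank\sigma(W)\le D\dim[TV]_{a+1}+Dm.
\]
Multiply by $D^a$ to get \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
In the chosen bases set $z_{i,1}=1$ for all $i$. Then $F$ is a polynomial of
degree at most $\ell$ in the remaining variables, the monomial of $F_w$ has
degree $\|w\|$, and $\bar z$ is the origin. Choose a square submatrix of size
$\rank F$ which is invertible at the origin. Its Schur complement in $F$ is
zero. So $F=FHF$, where $H$ is the inverse of that submatrix padded with zeros.
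The entries of $H$ are rational functions without a pole at the origin.

Let $s$ be a column over $\mathbb F$ with $F_ws=0$ whenever
$\|w\|\le\ell-j-1$. At the origin, $PF$ vanishes to order at least $j+1$, and
$Fs$ to order at least $\ell-j$. So $PFs=(PF)H(Fs)$ vanishes to order at least
$\ell+1$. Its degree is at most $\ell$, hence it is zero. This holds for every
such $s$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
\emph{The case $D\ge3$.} Expand $F$ at a regular point and let
$j=\lfloor\ell/2\rfloor$. The number of words with $\|w\|\le j$ is
$\sum_{i\le j}\binom\ell i(D-1)^i\le\kappa_\ell$. Let the rows of $P$ be a basis
of the common left kernel of the corresponding $F_w$. This kernel has
codimension at most $k\kappa_\ell$. Since $\ell-j-1\le j$,
Lemma~\ref{lem:order} places the coefficient rows of $PF$ in a space of
dimension at most $k\kappa_\ell$.

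\emph{The case $D=2$.} Put $z_i=(1,\xi_i)$, so that $F(\xi)$ has degree at most
one in each $\xi_i$. We use induction on $k$, the case $k=0$ being trivial. For
$U\subseteq\{1,\dots,\ell\}$, let $\partial_U$ be the mixed derivative in the
$\xi_i$, $i\in U$, and let $1_U$ be the indicator vector. The number of sets
with $|U|<\ell/5$ is at most
\[
 4^{\ell/5}\sum_i\binom\ell i4^{-i}=4^{\ell/5}(5/4)^\ell\le\kappa_\ell.
\]
Let $V$ be the common left kernel over $\mathbb F(\xi)$ of the matrices
$\partial_UF$ with $|U|<\ell/5$. Each $\partial_UF$ is a signed sum of the
matrices $F(\xi+1_{U'})$, $U'\subseteq U$, which have rank at most $k$. So $V$
has codimension at most $k\kappa_\ell$.

Suppose that $V$ annihilates $\partial_UF$ for every $U$. By Taylor's formula it
then annihilates all $F_w$. So the common left kernel of the $F_w$ over
$\mathbb F$ has codimension at most $k\kappa_\ell$. Take a basis of it as the
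rows of $P$. Then $PF=0$.

Otherwise choose $v\in V$ and an inclusion-minimal $U$ with
$\psi=v\,\partial_UF\ne0$. Then $|U|\ge\ell/5$. For every vector $\lambda$
supported on $U$, Taylor's formula gives
\begin{equation}\label{eq:flat}
 vF(\xi+\lambda)=\psi\prod_{i\in U}\lambda_i.
\end{equation}
Let $J$ be the $\mathbb F$-span of the coefficient rows of the matrix obtained
from $F$ by setting $\xi_i=0$ for $i\in U$. Then
$\dim J\le k2^{\ell-|U|}\le k\kappa_\ell$. Let $E$ be a matrix over $\mathbb F$
with left kernel $J$. Taking $\lambda_i=-\xi_i$ for $i\in U$ in \eqref{eq:flat}
shows that $\psi E=0$.

Now take the $\lambda_i$, $i\in U$, to be new indeterminates. By
\eqref{eq:flat}, the non-zero vector $\psi$ lies in the row space of
$F(\xi+\lambda)$. So right multiplication by $E$ lowers the rank of this
matrix. The entries of $\xi+\lambda$ are algebraically independent over
$\mathbb F$, and therefore $\rank(FE)\le k-1$. Take $P$ from the induction
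hypothesis for $FE$. The coefficient rows of $PF$ then span a space of
dimension at most $(k-1)^2\kappa_\ell+\dim J\le k^2\kappa_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
Regard $\Phi_n=\sigma^\ell(\Phi_h)\Phi_\ell$ as multilinear in
$z_1,\dots,z_\ell$ over $\mathbb F=\R(z_{\ell+1},\dots,z_n)=\sigma^\ell(K_h)$.
Its rank is at most $k$ by Lemma~\ref{lem:basic}. Take $P$ from
Lemma~\ref{lem:comp} and clear denominators. Then $P=\sigma^\ell(P_0)$, where
$P_0$ is polynomial in $z_1,\dots,z_h$ and has rank at least
$N-k^2\kappa_\ell$. Define $\mathcal I=\row(P_0\Phi_h)$. Then
\[
 Z=T^\ell\mathcal I=\row(P\Phi_n)\subseteq\OO.
\]

To prove \eqref{eq:large}, let $E$ be a real matrix with left kernel
$[\mathcal I]_0$. Since $P_0\Phi_hE=0$, the matrix $\Phi_hE$ has rank at most
$k^2\kappa_\ell$. So its coefficient rows span a space of dimension at most
$k^2\kappa_\ell D^h$, and
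\[
 w_0(\row\Phi_h)\le w_0(\mathcal I)+k^2\kappa_\ell D^h.
\]
By observability, the coefficient rows of $O_1,\dots,O_h$ and of $\Phi_h$ span
$\R^{1\times N}$. Since $w_0(\OO_h)\le kD^h$, \eqref{eq:large} follows.

To prove \eqref{eq:small}, write $T^hZ=\row(G\Phi_h)$ with
$G=\sigma^h(P\Phi_n)$. The matrix $G$ is multilinear in $z_{h+1},\dots,z_n$ and
polynomial in $\zeta=(z_{n+1},\dots,z_{n+h})$. We know that
$T^hZ\subseteq\OO$ and that $\OO$ has a basis over $K_n$. Hence
$\row(G(\bar\zeta)\Phi_h)\subseteq\OO$ for every real value $\bar\zeta$ of
$\zeta$. The sum of these subspaces contains $T^hZ$. As $\dim\OO\le k$, at most
$k$ values $\bar\zeta$ already give the whole sum.

By the choice of $P$, the stacked coefficient rows of $G$ with respect to
$z_{h+1},\dots,z_n$ have rank at most $k^2\kappa_\ell$. Substituting
$\bar\zeta$ cannot raise this rank, and it makes these rows real. So there is a
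real matrix $S$ with at most $k^3\kappa_\ell$ rows such that
$T^hZ\subseteq\row(S\Phi_h)$. For $a\le h$, the matrix $S\Phi_h$ is multilinear
in $z_{a+1},\dots,z_h$ over $K_a$. Part~1 of Lemma~\ref{lem:basic} now gives
\eqref{eq:small}.
\end{proof}

\end{document}
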